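# IDENTITIES OF GELU NETWORKS ON DATA MANIFOLDS AND LEARNING FROM OUTPUTS ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the inputs of feedforward networks with GELU or error-function activation be confined to a connected real-analytic manifold of positive dimension and codimension $c$. Then all identities between such networks, of every depth and width, follow from sign flips and at most $c$ further identities. Neither the weights nor the manifold need be generic. The counting inequality behind this result also allows networks to be identified without their inputs. Suppose that a reduced fully connected network has all hidden and output layers wider than its input, and no zero minor in its weight matrices. Among reduced networks with as many inputs and no greater depth, its set of outputs determines it up to permutations, sign flips and an affine change of input. The inequality fails for hyperbolic tangent, the Gaussian and $1/(1+z^2)$.

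## 1 Introduction

A learning algorithm searches among parameterizations, although the data constrain only the function that they compute. This led Hecht-Nielsen (1990) to ask which parameterizations compute the same function. For one hidden layer with hyperbolic tangent, Sussmann (1992) found that, once redundant units are removed, permutations and sign flips are the only ambiguity. Kainen, Kůrková, Kreinovich and Sirisaengtaksin (1994) obtained the same answer for the Gaussian and for a class of rational activations, and they suggested searching only among canonical parameterizations.

The theory has since reached deep networks. Fefferman (1994) treated generic networks with hyperbolic tangent, and Vlačić and Bölcskei (2021) removed the genericity assumptions. Grohs and Trödler (2026) proved stable recovery of such networks from finitely many samples. For rectifier and polynomial activations, see Grillo and Montúfar (2026) and Kohn et al. (2026). In all of these results the inputs range over, or are sampled from, an open set.

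Data, however, are commonly modeled as lying on a manifold of lower dimension. Networks that differ elsewhere may agree there, and one would expect larger networks to allow more such coincidences. In generative models the inputs are not observed at all. Such models are not identifiable in general (Hyvärinen and Pajunen, 1999), and positive results typically restrict the distribution of the hidden input or require auxiliary observations (Khemakhem et al., 2020; Kivva et al., 2022).

This paper treats both problems for a class of activations containing the error function and the Gaussian error linear unit, or GELU (Hendrycks and Gimpel, 2016). On a connected analytic manifold of positive dimension, the number of basic coincidences is at most the codimension, however large the networks are. Under explicit conditions on widths and weights, a network is identified by its outputs alone, among networks with as many inputs and no greater depth.

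The main inequality is of Ax–Schanuel type. Its proof uses the differential forms of Ax (1971), together with a structure equation as in Blázquez-Sanz et al. (2021). Ax's theorem has also been applied to attention networks by Marcotte and Bruna (2026). The way we count hidden units is the predimension method of Hrushovski (1993), which Zilber (2002) and Kirby (2013) applied to generic functions and to exponential fields.

Terminology is fixed in section 2. The results are stated in section 3 and proved in section 4.

## 2 Identities and hidden units

An analytic function $s:\mathbf R\to\mathbf R$ is *of error-function type* if

$$s(z)=A(z)+B(z)\,\mathrm{erf}(\kappa z),\qquad \kappa\neq0,\quad B\not\equiv0, \tag{1}$$

where $A$ and $B$ are rational expressions in $z$ and finitely many exponentials $e^{p(z)}$ of real polynomials, and if for one choice of sign and some constants $a,b$,

$$s(-z)=\pm s(z)+az+b. \tag{2}$$

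The error function is of this type. So is the GELU $s(z)=\frac z2(1+\mathrm{erf}(z/\sqrt2))$, for which $s(-z)=s(z)-z$. Other examples are the convolution of $\max(z,0)$ with a Gaussian, and $\tanh z+\varepsilon\,\mathrm{erf}\,z$ for every $\varepsilon\ne0$. *Except in Theorem 6, the activation is of error-function type.*

A *network* with inputs $x_1,\dots,x_n$ and $m$ hidden units computes the *preactivations*

$$z_j=b_j+\sum_{i=1}^n w_{ji}x_i+\sum_{k<j}v_{jk}s(z_k),\qquad 1\le j\le m.$$

Each of its outputs is a linear combination of

$$1,\ x_1,\dots,x_n,\ s(z_1),\dots,s(z_m). \tag{3}$$

Thus connections may skip layers. Let $\mathcal N_n$ be the vector space of all scalar functions obtained in this way. Unit $k$ is a *parent* of unit $j$ if $v_{jk}\neq0$. The *depth* of a unit is the number of units in a longest chain of parents ending with it. The depth of a network is the largest depth of its units.

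A *sign flip* replaces some $z_j$ by $-z_j$ and uses (2) to compensate in the later units and the outputs. A network is *reduced* if every unit has a non-zero incoming weight, every unit has a path to an output, and no two units have the same incoming weights and bias up to a common sign. Deleting or merging offending units one at a time gives the following.

**Proposition 1.** *Every network has the same input-output function as a reduced network with no more units and no greater depth.*

A *data manifold* is a connected real-analytic submanifold $M\subset\mathbf R^n$ of positive dimension. It may be arbitrarily small. A network is *separated on $M$* if the functions $z_j|_M$ are non-constant and no two of them agree up to sign.

Two networks agree on $M$ exactly when their difference belongs to

$$I(M)=\{f\in\mathcal N_n: f|_M=0\}.$$

Call a linear subspace $J\subset\mathcal N_n$ an *ideal* if $g-h\in J$ implies $s(g)-s(h)\in J$ for all $g,h\in\mathcal N_n$. Clearly $I(M)$ is an ideal. The smallest ideal containing $r_1,\dots,r_k$ consists of the consequences of the identities $r_i=0$ under linear combination and substitution of equals inside hidden units.

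We shall count hidden units without reference to a particular network. A *space* on a connected analytic manifold is a finite-dimensional vector space $V$ of real-analytic functions which contains the constants. We attach four numbers to it.

- $\dim V$ is its dimension *modulo constants*.
- $\operatorname{rk}V$ is the largest dimension spanned by the gradients of its elements at one point.
- $\operatorname{td}V$ is the transcendence degree over $\mathbf C$ of the field that it generates.
- $\nu(V)$ is the number of its *units*, that is, of pairs $\pm z$ such that $z$ is non-constant and $z,s(z)\in V$.

By (2), the last condition does not depend on the sign of $z$. Theorem 1 will show that $\nu(V)$ is finite. The *defect* of $V$ is

$$\delta(V)=\dim V-\nu(V).$$

A *step* replaces $V$ by $V+\mathbf R\,s(z)$, where $z\in V$ and $s(z)\notin V$. It adds one dimension and at least one unit. Also, a unit of both $V$ and $W$ is a unit of $V\cap W$. These two observations give:

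**Proposition 2.** *A step does not increase the defect. For any two spaces on the same manifold,*

$$\delta(V+W)+\delta(V\cap W)\le\delta(V)+\delta(W).$$

## 3 Main results

Each equation imposed on the inputs ought to cost one dimension. For polynomials this is far from true, since a plane algebraic curve satisfies infinitely many linearly independent polynomial equations. For separated hidden units it is true without exception.

**Theorem 1.** *For an activation of error-function type, every space $V$ satisfies*

$$\nu(V)+\operatorname{rk}V\le\operatorname{td}V\le\dim V. \tag{4}$$

*Consequently, if a network is separated on a data manifold $M$ of codimension $c$, then the functions (3) satisfy at most $c$ independent linear relations on $M$.*

The second assertion has a version that requires no smoothness of the data. Let $d\geq1$, and let the input distribution give no mass to analytic submanifolds of dimension less than $d$. Suppose that each $z_j$ has an atomless distribution and that $z_j\ne\pm z_k$ almost surely for $j\neq k$. Then at most $n-d$ independent linear relations among (3) hold almost surely. Indeed, their common zero set is a countable union of connected analytic submanifolds, and Theorem 1 applies to any one that has positive mass.

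The next theorem describes the non-uniqueness of all networks on $M$ at once.

**Theorem 2.** *Let the activation be of error-function type, and let $M\subset\mathbf R^n$ be a data manifold of codimension $c$.*

*(a) The ideal $I(M)$ is generated by at most $c$ functions.*

*(b) There are $\xi_1,\dots,\xi_q\in\mathcal N_n$ and a finite set $Z$ of affine functions of $q$ variables with the following property. Every network function agrees on $M$ with $N(\xi_1,\dots,\xi_q)$ for some reduced network $N$ whose units of depth one have no preactivation in $Z$. This $N$ is unique up to permutations and sign flips.*

*(c) Suppose that $M$ lies in no affine hyperplane and is contained in a real algebraic set of its own dimension. Then $I(M)=0$, and reduced networks that agree on $M$ differ only by permutations and sign flips.*

Part (c) includes open sets, patches of spheres and arcs of the curve $(t,t^2,\dots,t^n)$. By part (a), a single identity suffices on any analytic hypersurface, such as a piece of a decision boundary.

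The bound in (a) is attained when $M$ is the graph of a network function with $c$ outputs. To see this, fix $p\in M$. The members of $I(M)$ whose gradients at $p$ lie in a given subspace form an ideal. Hence the gradients of any generators must span those of the $c$ equations of the graph.

Now suppose that only outputs are observed, so that the data manifold is itself produced by a network $f:\mathbf R^d\to\mathbf R^n$. The *rank* of $f$ is the maximal rank of its Jacobian. A network $g$ with $n$ outputs *overlaps* $f$ if the set of $u$ for which $f(u)$ lies in the image of $g$ has positive Lebesgue measure.

**Theorem 3.** *Let the activation be of error-function type, and let $f:\mathbf R^d\to\mathbf R^n$ be a network of rank $\rho\geq1$. There is a network $f_0:\mathbf R^\rho\to\mathbf R^n$ such that every network $g$ of rank $\rho$ which overlaps $f$, including $f$ itself, equals $f_0\circ\psi$ for some network $\psi$.*

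For the usual architectures one can take $f_0=f$. Consider a layered network with no skipped layers, hidden widths $n_1,\dots,n_L$, where $L\geq1$, and weight matrices $W_1,\dots,W_{L+1}$. Call it *expanding* if it is reduced, the numbers $n_1,\dots,n_L,n$ all exceed $d$, and every square submatrix of each $W_\ell$ is non-singular. For such widths, these conditions exclude only a proper algebraic set of parameters.

**Theorem 4.** *Let the activation be of error-function type, and let $f:\mathbf R^d\to\mathbf R^n$ be an expanding network of depth $L$.*

*(a) Every network $g:\mathbf R^d\to\mathbf R^n$ which overlaps $f$ equals $f\circ\psi$ for some network $\psi$.*

*(b) If such a $g$ has depth at most $L$, whatever its width, then $\psi$ is invertible and affine. If $g$ is also reduced, its parameters are those of $f\circ\psi$ up to permutations and sign flips.*

*(c) Fix an architecture with $d$ inputs, $n$ outputs, depth at most $L$ and $P$ parameters. For almost every $(u_1,\dots,u_{P+1})$, the conclusions of (b) hold for every network of this architecture whose image contains $f(u_1),\dots,f(u_{P+1})$.*

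The conditions on widths are needed. A submersion with $n\le d$ is overlapped by an affine map, and if a hidden layer has width at most $d$, its outputs can serve as the inputs of a shallower network.

Theorem 4 applies whenever $f(u)$ and $g(v)$ have the same distribution and $u$ has a density. That density may be unknown, and the coordinates of $u$ may be dependent. One may also add independent isotropic Gaussian noise of unknown variance to each output. Since both images have measure zero in $\mathbf R^n$, dividing characteristic functions shows that the two variances, and then the two noiseless distributions, coincide.

We can also describe the networks which another network can undo. An *additive coupling* (Dinh et al., 2014) is a map of $\mathbf R^n$ which adds to one coordinate a network function of the others.

**Theorem 5.** *Let the activation be of error-function type. A network $f:\mathbf R^d\to\mathbf R^n$ has a network as a left inverse if and only if $f(u)=T(u,0)$, where $T$ is a composition of invertible affine maps and additive couplings of $\mathbf R^n$.*

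Theorem 1 is stronger than uniqueness on the whole input space. The three standard examples of the latter all fail to satisfy it.

**Theorem 6.** *For each of $\tanh z$, $\exp(-z^2)$ and $1/(1+z^2)$, there is an analytic plane curve on which separated one-hidden-layer networks have arbitrarily many independent linear relations among the functions (3).*

For learning, Theorem 2(b) means that the canonical parameterizations proposed by Kainen et al. (1994) exist on every data manifold, once finitely many features depending only on the manifold have been computed. Theorem 4(c) means that an autoencoder whose decoder has the stated architecture, and which reproduces $P+1$ generic examples exactly, has already found the generating network.

These statements concern exact equality and give no bounds on running time or numerical sensitivity. They do not cover softplus, SiLU, or the approximation of GELU by hyperbolic tangent.

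## 4 Proofs

**Proof of Theorem 1.**

By analyticity we may replace the manifold by a coordinate ball. Let $\mathcal K$ be the fraction field of the complex-valued real-analytic functions on this ball. Let $\Omega$ be the $\mathcal K$-vector space of Kähler differentials of $\mathcal K$ over $\mathbf C$, with universal derivation $D$.

Recall that elements of $\mathcal K$ are algebraically independent over $\mathbf C$ exactly when their differentials are linearly independent over $\mathcal K$, and that $D$ extends to an exterior derivative $\Omega\to\bigwedge^2\Omega$. Each coordinate derivative $\partial$ defines a contraction and a Lie derivative on $\Omega$:

$$\iota_\partial(a\,Db)=a\,\partial b,\qquad L_\partial(a\,Db)=(\partial a)\,Db+a\,D(\partial b).$$

Call a form *flat* if all these maps annihilate it.

Flat forms which are independent over $\mathbf C$ are independent over $\mathcal K$. Otherwise, take a shortest relation with one coefficient equal to 1. Applying $L_\partial$ gives a shorter relation, so every coefficient is annihilated by every $\partial$ and is constant, a contradiction.

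*Exponentials.* This part is Ax's argument. For an analytic function $\lambda$, put

$$\omega(\lambda)=\frac{D(e^\lambda)}{e^\lambda}-D\lambda.$$

This form is flat, depends $\mathbf Q$-linearly on $\lambda$, and vanishes for constant $\lambda$.

If $\lambda_1,\dots,\lambda_r$ are independent over $\mathbf Q$ modulo constants, then the $\omega(\lambda_j)$ are independent over $\mathbf C$. Indeed, regard a relation $\sum a_j\omega(\lambda_j)=0$ as an identity on a smooth projective model of the field generated by the $\lambda_j$ and $e^{\lambda_j}$. Its residue along each prime divisor gives $\sum a_j\operatorname{ord}(e^{\lambda_j})=0$. These equations have integer coefficients, so a non-zero solution yields a non-zero integer solution $(k_j)$. Then $\exp(\sum k_j\lambda_j)$ has neither zeros nor poles and is constant, a contradiction. In particular, $\omega(\lambda)=0$ only for constant $\lambda$.

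Now let $z_1,\dots,z_m$ represent distinct units of $V$, and put $\zeta_i=\kappa z_i$. Let $\Lambda$ consist of the functions $-\zeta_i^2$ and $p(z_i)$, where $p$ runs over the polynomials occurring in the exponentials in (1). Let $r$ be the dimension of the rational span of $\Lambda$ modulo constants. The forms $\omega(\lambda)$, $\lambda\in\Lambda$, span a complex vector space $S_0$ of dimension $r$.

*Error functions.* Put

$$y_i=e^{-\zeta_i^2},\qquad E_i=\int_0^{\zeta_i}e^{-t^2}dt,\qquad \omega_i=\frac{Dy_i}{y_i}+2\zeta_iD\zeta_i,$$

$$\theta_i=DE_i-y_iD\zeta_i-E_i\omega_i.$$

Here $\omega_i=\omega(-\zeta_i^2)$ is a non-zero element of $S_0$. Since $\partial E_i=y_i\partial\zeta_i$, we have $\iota_\partial\theta_i=0$ and

$$L_\partial\theta_i=(\partial\zeta_i)\,(Dy_i+2\zeta_iy_iD\zeta_i-y_i\omega_i)=0.$$

So $\theta_i$ is flat. Moreover,

$$D\theta_i=-y_i\,\omega_i\wedge D\zeta_i+\omega_i\wedge DE_i=\omega_i\wedge\theta_i. \tag{5}$$

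We claim that $\theta_1,\dots,\theta_m$ are independent over $\mathbf C$ modulo $S_0$. If not, renumber so that

$$\eta=\sum_{i=1}^k c_i\theta_i\in S_0,$$

with all $c_i\neq0$ and $k\geq1$ minimal. The elements of $S_0$ are closed, so (5) gives

$$\sum_{i=1}^k c_i\,\omega_i\wedge\theta_i=0. \tag{6}$$

Let $S$ be the complex span of $S_0$ and all the $\theta_i$. A basis of $S$ remains independent over $\mathcal K$, so (6) holds in $\bigwedge^2_{\mathbf C}S$. Contracting it with a linear functional $\ell$ on $S$ shows that $\sum c_i\ell(\omega_i)\theta_i\in S_0$. By the minimality of $k$, the numbers $\ell(\omega_i)$, $i\le k$, are equal. Since $\ell$ is arbitrary, $\omega_1=\dots=\omega_k$.

Write $\zeta=\zeta_1$. It follows that $\zeta_i^2=\zeta^2+a_i$ for constants $a_i$. For $1<i\le k$ we have $a_i\neq0$, because the units are distinct. Equation (6) now reads $\omega_1\wedge\eta=0$, so $\eta=c_0\omega_1$ for a constant $c_0$. Put

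$$G=\frac{c_0+\sum_{i=1}^k c_iE_i}{y_1}.$$

Using $y_i=e^{-a_i}y_1$ and $D\zeta_i=(\zeta/\zeta_i)D\zeta$, we can rewrite $\eta=c_0\omega_1$ as

$$DG=\Big(2\zeta G+c_1+\sum_{i=2}^k c_ie^{-a_i}\frac{\zeta}{\zeta_i}\Big)D\zeta. \tag{7}$$

Hence $G$ is algebraic over $\mathbf C(\zeta)$, and its derivative with respect to $\zeta$ is the expression in parentheses.

Take the normalized trace from $\mathbf C(\zeta_1,\dots,\zeta_k,G)$ to $\mathbf C(\zeta)$; it commutes with this derivative. For $i>1$, the polynomial $\zeta^2+a_i$ is not a square in $\mathbf C(\zeta)$, so $\zeta/\zeta_i$ has trace zero. We obtain a rational function $R$ with

$$R'=2\zeta R+c_1.$$

Comparing orders of poles shows that $R$ is a polynomial. Comparing degrees then gives $R=0$ and $c_1=0$. This contradiction proves the claim, so $S$ has dimension $r+m$.

*Counting.* Let $F$ be the field generated over $\mathbf C$ by $V$ and the functions $e^\lambda$, $\lambda\in\Lambda$. Its transcendence degree is at most $\operatorname{td}V+r$. Since $z_i$ is non-constant, $B(z_i)\not\equiv0$, and (1) shows that $E_i\in F$. Thus $S$ lies in the $\mathcal K$-span of $DF$.

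On this span, the contractions together form a linear map of rank at least $\operatorname{rk}V$. Its kernel contains $r+m$ forms independent over $\mathcal K$. Therefore

$$r+m+\operatorname{rk}V\le\operatorname{td}V+r.$$

This proves the first inequality in (4), and the second is clear. In particular,

$$\delta(V)\ge\operatorname{rk}V. \tag{8}$$

Finally, suppose that the functions (3) of a separated network satisfy exactly $k$ independent relations on $M$. Their span on $M$ has $\dim V=n+m-k$, $\nu(V)\ge m$ and $\operatorname{rk}V=n-c$. By (4), $k\le c$. □

**Proof of Theorem 2.**

All spaces in this proof consist of restrictions to $M$ of members of $\mathcal N_n$. Let $V_0$ be spanned by 1 and the coordinates. Among the spaces obtained from $V_0$ by finitely many steps, choose $C$ with the least defect. This is possible, and $\delta(C)\geq n-c$, by (8).

Every space $W\supset C$ satisfies

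$$\delta(W)\ge\delta(C). \tag{9}$$

Indeed, $W$ lies in some space $W'$ obtained from $V_0$ by steps. Then $W'$ is also obtained from $W$ by steps, so $\delta(W)\ge\delta(W')\ge\delta(C)$.

By (9) and Proposition 2, further steps from $C$ leave the defect unchanged. Hence:

$(*)$ *If $V$ is obtained from $C$ by steps adjoining $s(z_1),\dots,s(z_m)$, then the units of $V$ are exactly those of $C$ together with $\pm z_1,\dots,\pm z_m$.*

(a) Number the coordinates so that $1,x_1,\dots,x_e$ form a basis of $V_0$. Define a linear map $h\mapsto\tilde h$ from $C$ to $\mathcal N_n$ as follows. It sends these basis elements to the same functions on $\mathbf R^n$. At each step in the construction of $C$, it sends the new element $s(z)$ to $s(\tilde z)$. Thus $\tilde h|_M=h$.

Let $J\subset I(M)$ be the ideal generated by the functions

$$x_i-\widetilde{x_i|_M}\quad(i>e)\qquad\text{and}\qquad s(\tilde z)-\widetilde{s(z)},$$

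with one $z$ for each unit of $C$ that was not used in a step. There were $\dim C-e$ steps, so the number of generators is

$$(n-e)+\nu(C)-(\dim C-e)=n-\delta(C)\le c.$$

For $V=C$ we have

$$s(\tilde z)\equiv\widetilde{s(z)}\pmod J\qquad\text{whenever } z,s(z)\in V. \tag{10}$$

This is trivial for constant $z$. It holds by construction for one representative of each unit, and by (2) for the other. If we take further steps and extend the map by the same rule, then $(*)$ shows that (10) remains true.

Now run through the units of an arbitrary network in order. We show that each function $h$ in its list (3) is congruent to $\widetilde{h|_M}$, after enlarging $V$ by steps when necessary. This holds for 1 and the inputs. If it holds up to a given unit, then the preactivation $u$ of that unit satisfies $u\equiv\tilde z$, where $z=u|_M\in V$. Since $J$ is an ideal, $s(u)\equiv s(\tilde z)$. Adjoin $s(z)$ if it is not in $V$, and apply (10).

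Thus every output $f$ is congruent to $\widetilde{f|_M}$. If $f|_M=0$, then $f\in J$.

(b) Choose $\xi_1,\dots,\xi_q$ so that their restrictions, together with 1, form a basis of $C$. Let $Z$ consist of the units of $C$, with both signs, written in this basis.

On $M$, the coordinates are affine in $\xi$, so every network can be regarded as a network in $\xi$. A unit with preactivation in $Z$ can be replaced by an affine function of $\xi$. Repeating such replacements and the reductions of Proposition 1 proves existence.

Let $N$ be as in the statement, and regard its preactivations $z_j$ as functions on $M$. We claim that each $s(z_j)$ is adjoined by a step. Suppose this holds for the earlier units. Then $1,\xi_1,\dots,\xi_q,s(z_1),\dots,s(z_{j-1})$ are independent. The conditions on $N$ therefore imply that $z_j$ is non-constant, differs from each earlier $\pm z_k$, and is not a unit of $C$. By $(*)$, $s(z_j)$ is outside the current space, as claimed.

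Let $N$ and $N'$ be two such networks with the same outputs on $M$. Suppose that they have $m$ and $m'$ units, of which $k$ are common up to sign. Let $V$ and $V'$ be the spaces they generate over $C$. By $(*)$, the $m'-k$ units belonging only to $N'$ give successive steps from $V$ to $V+V'$. Hence

$$\dim(V\cap V')=\dim C+k.$$

So $V\cap V'$ is spanned by $C$ and the functions $s(z_j)$ of the common units.

The outputs and the common preactivations lie in $V\cap V'$. By independence, every unit of $N$ feeding an output is common, and so is every parent of a common unit. Since each unit has a path to an output, all units of $N$ are common. The same holds for $N'$. After a permutation and sign flips, the preactivations coincide, and independence shows that all weights and biases coincide.

(c) Here $\dim V_0=n$ and $\operatorname{td}V_0=\dim M$. For any space $V\supset V_0$, inequality (4) gives

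$$\nu(V)+\dim M\le\operatorname{td}V\le\dim M+\dim V-n.$$

Thus $\delta(V)\ge n$. It follows that $V_0$ has no units and that we may take $C=V_0$. Then (a) needs no generators, and (b) holds with $\xi=x$ and $Z$ empty. □

We record what this proof gives when $M$ is the whole input space. For a reduced network $f$ with $d$ inputs and $m$ units, let $V_j$ be spanned by 1, the inputs and $s(z_1),\dots,s(z_j)$. Write $V_f=V_m$.

$(**)$ *These spanning functions are linearly independent, the units of $V_j$ are exactly $\pm z_1,\dots,\pm z_j$, and $\delta(V_j)=d$. Each further step adds exactly one unit.*

**Proof of Theorem 3.**

By Proposition 1, we may take all networks to be reduced. Let $Y\subset V_f$ be spanned by 1 and the outputs of $f$.

We first find a space $H$ with $Y\subset H\subset V_f$ and $\delta(H)\le\rho$. If $\rho=d$, take $H=V_f$. Otherwise choose a point at which $f$ has rank $\rho$ and the numbers $|z_j|$ are distinct. Near this point, the fiber of $f$ is a connected analytic manifold $X$ of dimension $d-\rho$. Let $H$ consist of the elements of $V_f$ that are constant on $X$.

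The units of $V_f$ that are not units of $H$ remain non-constant and distinct on $X$. Also, $\dim(V_f|_X)=\dim V_f-\dim H$. By (8),

$$d-\delta(H)=\delta(V_f)-\delta(H)\ge\delta(V_f|_X)\ge d-\rho,$$

as required.

Among all spaces between $Y$ and $V_f$ with defect at most $\rho$, choose $H_f$ of least dimension. Since $\operatorname{rk}Y=\rho$, inequality (8) gives $\operatorname{rk}H_f=\delta(H_f)=\rho$.

Put $H_j=H_f\cap V_j$. Each $H_j$ exceeds $H_{j-1}$ by at most one dimension. If $\pm z_j$ is a unit of $H_f$, then $H_j$ is obtained from $H_{j-1}$ by the step adjoining $s(z_j)$. Form a list $\varphi$ from a basis of $H_0$ modulo constants, together with one element of $H_j\setminus H_{j-1}$ for each other index at which the dimension grows. By $(**)$, the list has $\dim H_f-\nu(H_f)=\rho$ members. Every element of $H_f$ is a network function of them. In particular, $f=f_0\circ\varphi$ for a network $f_0$ with $\rho$ inputs.

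Now let $g$ have rank $\rho$ and overlap $f$. The analytic set $\{(u,v):f(u)=g(v)\}$ is a countable union of analytic submanifolds. The projection of one of them to the $u$-space has positive measure, so by Sard's theorem it is a submersion somewhere. A local section gives an analytic map $\chi$ with $f=g\circ\chi$ on a ball.

Choose $u_0$ in this ball where $f$ has rank $\rho$. Then $g$ has rank $\rho$ at $v_0=\chi(u_0)$. By the constant rank theorem, $f$ and $g$ map suitable neighborhoods of $u_0$ and $v_0$ submersively, with connected fibers, onto the same connected $\rho$-dimensional manifold $M\subset\mathbf R^n$.

Since $\operatorname{rk}H_f=\rho$, the elements of $H_f$ are constant on these fibers. We may therefore regard $H_f$ as a space on $M$, without changing its defect or that of any subspace. The same holds for $H_g$. On $M$, (8) gives $\delta(H_f+H_g)\ge\rho$, and Proposition 2 gives

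$$\delta(H_f\cap H_g)\le\rho.$$

The intersection contains the coordinates of $\mathbf R^n$, which correspond to the outputs of both networks. By minimality,

$$H_f=H_g\quad\text{as spaces on } M. \tag{11}$$

Let $\psi$ be the list of elements of $H_g\subset V_g$ corresponding to $\varphi$. Then $\psi$ is a network function, and $g=f_0\circ\psi$ near $v_0$. By analyticity this holds everywhere. □

**Proof of Theorem 4.**

(a) We show that a space $H$ with $Y\subset H\subset V_f$ and $\delta(H)\le d$ must be $V_f$.

Modulo constants, $V_f$ is the direct sum of $A_0,\dots,A_L$, where $A_0$ is spanned by the inputs and $A_\ell$ by the outputs of layer $\ell$. Let $k_\ell$ units of layer $\ell$ be units of $H$. Put $n_0=d$, $k_0=0$ and $k_{L+1}=n$.

Within $A_\ell$, the space $H$ contains $k_\ell$ coordinate vectors and $k_{\ell+1}$ rows of $W_{\ell+1}$. Since no minor vanishes, these vectors span a subspace of dimension $k_\ell+\mu_\ell$, where

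$$\mu_\ell=\min(n_\ell-k_\ell,\ k_{\ell+1}).$$

Consequently,

$$\mu_0+\dots+\mu_L\le\delta(H)\le d.$$

There is a least index $j$ with $\mu_j=n_j-k_j$, since otherwise $\mu_L=n>d$. If $j\ge1$, then $\mu_{j-1}=k_j$, so $\mu_{j-1}+\mu_j=n_j>d$, which is impossible. Hence $\mu_0=d$, so $H$ contains $A_0$, and $\mu_1=\dots=\mu_L=0$. As $k_{L+1}>0$, we find successively $k_L=n_L,\dots,k_1=n_1$. Thus $H=V_f$.

It follows that $H_f=V_f$, so $f$ has rank $d$ and we may take $\varphi$ to be the identity and $f_0=f$. An overlapping network $g$ with $d$ inputs also has rank $d$, because $f=g\circ\chi$ on a ball. Theorem 3 now gives $g=f\circ\psi$.

(b) Take $g$ reduced, with preactivations $z'_k$. By (11), $h\circ\psi\in V_g$ for every $h\in V_f$, and $\psi$ is a local diffeomorphism at $v_0$. By $(**)$, each preactivation $z$ of $f$ therefore satisfies $z\circ\psi=\pm z'_k$ for some $k$. Different units give different indices $k$.

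By (2), $s(z\circ\psi)$ equals $\pm s(z'_k)$ plus terms involving only constants, inputs and units of smaller depth. All weights between consecutive layers of $f$ are non-zero. Hence a deepest unit of $g$ arising from layer $\ell$ is a parent of every unit arising from layer $\ell+1$.

Suppose that $\psi$ is not affine. Since $W_1$ has rank $d$, some unit arising from the first layer has a non-affine preactivation, and so has depth at least 2. Then $g$ has depth at least $L+1$, a contradiction. So $\psi$ is affine, and it is invertible because it has rank $d$. The assertion about parameters follows from Theorem 2(c).

(c) We use a dimension count in the manner of Sontag (2002). For the dimension theory of subanalytic sets, see van den Dries and Miller (1996).

Write $g_w$, $w\in\mathbf R^P$, for the networks of the architecture. For a positive integer $R$, let $U_{R,w}$ be the set of $u$ with $|u|\le R$ such that $f(u)=g_w(v)$ for some $|v|\le R$. These sets, for $|w|\le R$, form a bounded subanalytic family. Consider the tuples $(w,u_1,\dots,u_{P+1})$ such that $|w|\le R$, the set $U_{R,w}$ has dimension less than $d$, and it contains every $u_i$. They form a subanalytic set of dimension at most

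$$P+(P+1)(d-1)<(P+1)d.$$

Its projection to the tuples $(u_1,\dots,u_{P+1})$ has measure zero.

Take a tuple outside the union of these null sets over all $R$. If the image of $g_w$ contains every $f(u_i)$, then $U_{R,w}$ has dimension $d$ for large $R$. So $g_w$ overlaps $f$, and (b) applies. □

**Proof of Theorem 5.**

The inverse of an additive coupling is an additive coupling, so the condition is sufficient. For necessity we use a reduction of the kind familiar from free algebras (Lewin, 1968).

Let $g\circ f$ be the identity. Take $f$ reduced, and use induction on its number $m$ of units. If $m=0$, then $f$ is affine and injective, and the assertion is clear.

If $m>0$, the last unit feeds an output. After an invertible linear change of outputs, we have $f_1,\dots,f_{n-1}\in V_{m-1}$ and $f_n-s(z_m)\in V_{m-1}$. Let $W'$ consist of the elements of $V_{m-1}$ that are network functions of $f_1,\dots,f_{n-1}$. If $z_m\in W'$, an additive coupling removes $s(z_m)$ from $f_n$. The resulting network has fewer units and still has a network as a left inverse, so induction applies.

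Suppose instead that $z_m\notin W'$. Put $W=W'+\mathbf Rf_n$, so that $W\cap V_{m-1}=W'$. Say that $W$ is *closed in* $V$ if $z\in W$ and $s(z)\in V$ imply $s(z)\in W$. Our $W$ is closed in $V=V_m$. Indeed, by $(**)$, such a $z$ is constant or equals $\pm z_j$. In the latter case $z\in W'$, so $j<m$ and $s(z)\in W'$.

A step adjoining $s(z)$ to $W$ is therefore also a step for $V$, and the enlarged spaces satisfy $W^+\cap V=W$. By $(**)$, the only new unit of $V^+$ is $\pm z$, so $W^+$ is closed in $V^+$. Repeating this shows that every element of $V_m$ which is a network function of $f_1,\dots,f_n$ lies in $W$.

But $z_m=z_m\circ g\circ f$ is such an element. Hence $z_m\in W\cap V_{m-1}=W'$, a contradiction. □

**Proof of Theorem 6.**

Hyperbolic tangent may be replaced by the affinely equivalent function $\sigma(z)=1/(1+e^{-z})$. On the curve $e^{-x_1}=e^{-x_2}+1$, for every positive integer $k$,

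$$\sigma(x_1-\log k)=\frac1{k+1}\,\sigma\Big(x_2-\log\frac k{k+1}\Big).$$

For $s(z)=e^{-z^2}$, on a branch of the curve $s(x_1)+s(x_2)=1$, the binomial theorem gives

$$s(\sqrt k\,x_1)=1+\sum_{j=1}^k(-1)^j\binom kj s(\sqrt j\,x_2).$$

For $s(z)=1/(1+z^2)$, on a branch of the hyperbola $x_1x_2=1$,

$$s(kx_1)+s(x_2/k)=1.$$

None of these curves lies in a line, so the units involved are separated. In each family, the unit depending on $x_1$ occurs in only one relation, so the relations are independent. □

## References

Ax J. (1971). On Schanuel's conjectures, *Annals of Mathematics* **93**, 252–268.

Blázquez-Sanz D., Casale G., Freitag J., Nagloo J. (2021). A differential approach to Ax–Schanuel, I, arXiv:2102.03384.

Dinh L., Krueger D., Bengio Y. (2014). NICE: non-linear independent components estimation, arXiv:1410.8516.

van den Dries L., Miller C. (1996). Geometric categories and o-minimal structures, *Duke Mathematical Journal* **84**, 497–540.

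Fefferman C. (1994). Reconstructing a neural net from its output, *Revista Matemática Iberoamericana* **10**, 507–555.

Grillo M., Montúfar G. (2026). Most ReLU networks admit identifiable parameters, arXiv:2605.03601.

Grohs P., Trödler M. (2026). Full rank and stable sampling of tanh networks, arXiv:2611.25867.

Hecht-Nielsen R. (1990). On the algebraic structure of feedforward network weight spaces. In *Advanced Neural Computers* (pp. 129–135), Elsevier.

Hendrycks D., Gimpel K. (2016). Gaussian error linear units (GELUs), arXiv:1606.08415.

Hrushovski E. (1993). A new strongly minimal set, *Annals of Pure and Applied Logic* **62**, 147–166.

Hyvärinen A., Pajunen P. (1999). Nonlinear independent component analysis: existence and uniqueness results, *Neural Networks* **12**, 429–439.

Kainen P. C., Kůrková V., Kreinovich V., Sirisaengtaksin O. (1994). Uniqueness of network parameterizations and faster learning, *Neural, Parallel and Scientific Computations* **2**, 459–466.

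Khemakhem I., Kingma D., Monti R., Hyvärinen A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. In *Proceedings of AISTATS 2020*.

Kirby J. (2013). Finitely presented exponential fields, *Algebra and Number Theory* **7**, 943–980.

Kivva B., Rajendran G., Ravikumar P., Aragam B. (2022). Identifiability of deep generative models without auxiliary information. In *Advances in Neural Information Processing Systems* **35**.

Kohn K., Marchetti G. L., Massarenti A., Mella M. (2026). Linear independence of polynomial compositions and identifiability of deep neural networks, arXiv:2608.27113.

Lewin J. (1968). On Schreier varieties of linear algebras, *Transactions of the American Mathematical Society* **132**, 553–562.

Marcotte S., Bruna J. (2026). Universal interpolation for deep residual self-attention networks, arXiv:2610.01981.

Sontag E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *Journal of Nonlinear Science* **12**, 553–583.

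Sussmann H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map, *Neural Networks* **5**, 589–593.

Vlačić V., Bölcskei H. (2021). Affine symmetries and neural network identifiability, *Advances in Mathematics* **376**, 107485.

Zilber B. (2002). A theory of a generic function with derivations. In *Logic and Algebra*, Contemporary Mathematics **302** (pp. 85–99), American Mathematical Society.
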